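# Convergence of a Neural Network for Sparse Approximation using the Classical Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Locally Competitive Algorithm (LCA) is a continuous-time neural network for sparse approximation. Balavoine, Rozell and Romberg stated that, for a class of subanalytic thresholding activations, its output and state converge even when the fixed points are not isolated. Their argument uses nonsmooth analysis and has gaps. This paper gives a short, complete proof of the full statement. It covers every dictionary and every activation $T$ that is nondecreasing, locally Lipschitz, subanalytic and differentiable off a finite set, with $T(x)$ between $0$ and $x$. The proof rests on the identity that the output velocity is minus the gradient of the energy with respect to the *state*. Subgradients are then unnecessary, and the only tools beyond elementary analysis are Puiseux expansions and the classical Łojasiewicz inequality for analytic functions. Boundedness is proved directly, without coercivity.

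## I. INTRODUCTION

In sparse approximation, one seeks a vector $a\in\mathbb R^N$ with few nonzero entries such that $\Phi a$ is close to a signal $y\in\mathbb R^M$, where $\Phi\in\mathbb R^{M\times N}$ is a given dictionary. The Locally Competitive Algorithm (LCA) of Rozell, Johnson, Baraniuk and Olshausen [1] searches for such a vector through the dynamics

$$\dot u=-u+a+\Phi^T(y-\Phi a),\qquad a=T(u).\tag{1}$$

Here $u(t)$ is the state, $a(t)$ is the output, and the activation $T:\mathbb R\to\mathbb R$ acts on each coordinate. The time constant has been scaled to one. The activation is matched to a penalty $C$ so that the network decreases the objective

$$V(a)=\tfrac12\|y-\Phi a\|^2+\lambda\sum_{n=1}^N C(a_n).\tag{2}$$

All norms are Euclidean.

Decrease of $V$ does not by itself prevent a trajectory from drifting along a continuum of fixed points. After the study of isolated fixed points in [2], Balavoine, Rozell and Romberg [3] stated that the output and the state converge without any isolation assumption. Their argument uses Clarke's subgradient calculus and a nonsmooth Łojasiewicz inequality. Tang [4] reported gaps in both papers. He proved convergence for the $\ell_1$ penalty and its nonnegative variant when the minimizer is unique, and left the non-unique case as a question. We know of no other proof of the full statement of [3].

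This paper proves that statement by a simpler route. Let $\Phi$ and $y$ be arbitrary, and assume the following.

- **(H1)** $T$ is nondecreasing, locally Lipschitz, and differentiable outside a finite set $S$.
- **(H2)** For every $x\in\mathbb R$, the value $T(x)$ lies in the closed interval between $0$ and $x$.
- **(H3)** The graph of $T$ is a subanalytic subset of $\mathbb R^2$.

Every activation allowed in [3] has these properties. The first result concerns the output.

**Theorem 1.** *Under (H1)–(H3), every solution of (1) satisfies $\int_0^\infty\|\dot a\|\,dt<\infty$. In particular, $a(t)$ converges to some $a^*\in\mathbb R^N$.*

The second concerns the state.

**Theorem 2.** *Under (H1)–(H3), the state $u(t)$ of every solution converges to a fixed point $u^*$ of (1), and $a^*=T(u^*)$.*

Section II compares the hypotheses with those of [3], states the two results that we quote, and reviews earlier work. Section III proves three lemmas, and Section IV deduces the theorems. Section V gives examples showing where the argument of [3] breaks down.

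## II. BACKGROUND

### A. Hypotheses

In [3], the activation vanishes on $[-\lambda,\lambda]$ and equals a function $f$ on $\{|x|\ge\lambda\}$. This function is odd, continuous and subanalytic, is differentiable for $|x|>\lambda$, and satisfies

$$f(\lambda)=0,\qquad f'(x)>0\ \text{ and }\ f(x)\le x\quad(x>\lambda).\tag{3}$$

Its derivative is also required to be bounded on bounded sets.

The mean value theorem gives (H1) with $S=\{-\lambda,\lambda\}$. Oddness and (3) give (H2). The graph of $T$ is the union of the graph of $f$ and a segment, which gives (H3). Thus Theorems 1 and 2 contain the two main theorems of [3]. They also answer the question in [4], since both the soft threshold and the one-sided threshold $\max(x-\lambda,0)$ satisfy (H1)–(H3).

The remaining condition of [3] is $x-T(x)\in\lambda\,\partial C(T(x))$. It identifies the output at a fixed point as a critical point of (2), and is not needed for convergence.

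By (H1) and (H2), the vector field

$$v(x)=T(x)-x+\Phi^T\big(y-\Phi T(x)\big)$$

is locally Lipschitz and grows at most linearly. Hence (1), which reads $\dot u=v(u)$, has a unique $C^1$ solution on $[0,\infty)$ for each initial state. We fix one such solution.

### B. The Łojasiewicz inequality

We quote two classical local facts, neither of which involves a dynamical system.

**Theorem (Łojasiewicz inequality [5]).** *If $F$ is real-analytic near $0\in\mathbb R^N$, there is $\nu\in(0,1)$ such that $|F(s)-F(0)|^\nu\le\|\nabla F(s)\|$ for all $s$ near $0$.*

The multiplicative constant in the usual statement is removed by increasing $\nu$ and shrinking the neighborhood.

**Theorem (Puiseux expansion; see [6, Prop. 1.8.4]).** *Let $T:\mathbb R\to\mathbb R$ be continuous and subanalytic, let $c\in\mathbb R$, and let $\sigma=\pm1$. There are an integer $p\ge1$ and a function $A$, real-analytic near $0$, such that $T(c+\sigma s^p)=A(s)$ for all small $s\ge0$.*

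The version in [6] applies because $T$ is globally subanalytic on bounded intervals, and continuity excludes negative powers. Any positive multiple of $p$ also works. This is our only use of (H3).

Deducing finite length from a gradient inequality is Łojasiewicz's method. Forti and Tesi [7] applied it to networks with bounded, analytic, strictly increasing activations. The nonsmooth inequality of Bolte, Daniilidis and Lewis [8] was used for other networks in [9], [10], and for the LCA in [3]. For convex penalties, $-v$ is a normal map in Robinson's sense. Qiu, Jiang and Milzarek [11] prove convergence of a related stochastic iteration, using an augmented energy and assuming that the iterates have a cluster point.

The argument of [3] applies the inequality to $V$ in the output variables. It must then bound $\|\dot a\|$ from below by the slope of $V$, although the output can stand still while that slope is positive. We apply the inequality in the state variables, where the norm of the gradient equals $\|\dot a\|$.

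Several other ingredients are borrowed. The energy below is Hopfield's [12], and Tang [4] also treats it as a function of the state. Bounding $\Phi u$ first, and deriving Theorem 2 by variation of constants, are ideas from [3]. Making a Łojasiewicz inequality uniform by a finite cover is standard [13]. Lemma 2 is akin to the perceptron cycling theorem [14] (see also [15]) and to Meshulam's theorem on products of projections [16], though its proof uses neither.

## III. PRELIMINARIES

### A. Gradient of the energy

Set $T'=0$ on $S$, and define

$$G(r)=rT(r)-\tfrac12T(r)^2-\int_0^rT,\qquad E(x)=\tfrac12\|y-\Phi T(x)\|^2+\sum_{n=1}^NG(x_n).\tag{4}$$

In the setting of [3], $E$ is $V\circ T$ up to a constant.

Both $G$ and $E$ are locally Lipschitz. We have $G(0)=0$ and $G'(r)=(r-T(r))T'(r)$ off $S$. By (H1) and (H2), $rG'(r)\ge0$ there, so $G\ge0$. Differentiating (4) gives

$$\partial_nE(x)=-w_n(x)\quad\text{if }x_n\notin S,\qquad\text{where }w_n(x):=T'(x_n)\,v_n(x).\tag{5}$$

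The vector $w(x)$ is defined for every $x$.

**Lemma 1.** *The functions $a(t)$ and $E(u(t))$ are locally Lipschitz, and for almost every $t$,*

$$\dot a=w(u),\qquad \frac{d}{dt}E(u)=-\sum_{n=1}^NT'(u_n)\,\dot u_n^2\le0.\tag{6}$$

*Proof.* Both functions are compositions of locally Lipschitz maps. For each $n$, the times at which $u_n\in S$ and $\dot u_n\ne0$ are isolated, hence countable. At all other times,

$$\dot a_n=T'(u_n)\dot u_n,\qquad \frac d{dt}G(u_n)=(u_n-a_n)\dot a_n.$$

If $u_n\notin S$, this is the chain rule. If $\dot u_n=0$, all the derivatives vanish because $T$ and $G$ are locally Lipschitz. Therefore $\frac d{dt}E(u)=-v(u)^T\dot a$, and (6) follows from $\dot u=v(u)$. $\square$

### B. Properties of the network

If $\dot z+z=b$ with $b$ continuous, then

$$z(t)=e^{-t}z(0)+\int_0^te^{-r}\,b(t-r)\,dr.\tag{7}$$

So $z$ is bounded if $b$ is bounded. By dominated convergence, $z(t)\to b^*$ if $b(t)\to b^*$.

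The energy need not be coercive, so bounding the state takes a second Lyapunov function. It exploits the following consequence of (H2):

$$k^Tv(x)=-\sum_{n}k_n\big(x_n-T(x_n)\big)\le0\quad\text{if }\Phi k=0\text{ and }k_nx_n\ge0\text{ for all }n.\tag{8}$$

**Lemma 2.** *The state $u(t)$ is bounded on $[0,\infty)$.*

*Proof.* Lemma 1 and $G\ge0$ give $\|y-\Phi a\|^2\le2E(u(0))$, so $\Phi a$ is bounded. Apply (7) with $z=\Phi u$ and $b=\Phi a+\Phi\Phi^T(y-\Phi a)$. Then $\Phi u$ is bounded, so $u(t)$ stays within some distance $R>0$ of $\ker\Phi$.

For $Z\subseteq\{1,\dots,N\}$, let $P_Z$ be the orthogonal projection onto

$$K_Z=\{k\in\ker\Phi:\ k_n=0\text{ for all }n\in Z\}.$$

On $K_Z$, the linear map $k\mapsto k-P_{Z\cup\{n\}}k$ vanishes when $k_n=0$, so it equals $k_n$ times a fixed vector. There are finitely many pairs $(Z,n)$, so one constant $\gamma$ satisfies

$$\|k-P_{Z\cup\{n\}}k\|^2\le\gamma k_n^2\qquad\text{for all }Z,\ n\text{ and }k\in K_Z.\tag{9}$$

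Take $\gamma\ge 0$, put $q=\gamma+2$, and define

$$h_Z(t)=\|P_Zu(t)\|^2+R^2q^{|Z|},\qquad h(t)=\max_Zh_Z(t).$$

By the choice of $R$, we have $\|u\|^2\le h_\emptyset\le h$. It suffices to show that $h$ is nonincreasing.

Fix $t$, let $Z$ attain the maximum, and put $k=P_Zu$. Since $\|u\|^2\le h_Z$,

$$\|u-k\|^2=\|u\|^2-\|k\|^2\le R^2q^{|Z|}.$$

Suppose that $k_nu_n<0$ for some $n$. Then $n\notin Z$ and $k_n^2\le(u_n-k_n)^2\le R^2q^{|Z|}$. For $Z'=Z\cup\{n\}$ we have $P_{Z'}u=P_{Z'}k$, so Pythagoras' theorem and (9) give

$$h_{Z'}-h_Z=(q-1)R^2q^{|Z|}-\|k-P_{Z'}k\|^2\ge(q-1-\gamma)R^2q^{|Z|}>0.$$

This contradicts maximality. Hence (8) applies, and $\dot h_Z=2k^Tv(u)\le0$.

The right derivative of $h$ is the largest $\dot h_Z$ among the maximizing sets $Z$, so it is nonpositive everywhere. As $h$ is continuous, it is nonincreasing. $\square$

### C. Analyticity of the energy after substitution

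On each orthant around a point, a power substitution makes $E$ analytic. Near that point, the substitution can only shrink the gradient.

**Lemma 3.** *For each $c\in\mathbb R^N$ there is $\nu\in(0,1)$ such that*

$$|E(x)-E(c)|^\nu\le\|w(x)\|\qquad\text{for all }x\text{ near }c.\tag{10}$$

*Proof.* Near $c$ we have $|E(x)-E(c)|\le1$, so increasing $\nu$ preserves (10). We may therefore treat the $2^N$ closed orthants with vertex $c$ separately. Fix signs $\sigma_n=\pm1$, and parametrize the corresponding orthant homeomorphically by

$$x_n(s)=c_n+\sigma_ns_n^p,\qquad s_n\ge0.$$

By the Puiseux expansion, we can choose one $p\ge2$ such that every $T(x_n(s))$ agrees, for small $s_n\ge0$, with a function $A_n(s_n)$ analytic near $0$. Then

$$\int_0^{x_n(s)}T=\int_0^{c_n}T+\int_0^{s_n}A_n(r)\,\sigma_np\,r^{p-1}\,dr$$

also extends analytically. By (4), $E(x(s))$ agrees for small $s\ge0$ with a function $F(s)$ analytic near $0$.

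For small $s\ge0$,

$$\partial_nF(s)=-\sigma_np\,s_n^{p-1}\,w_n(x(s)).$$

Indeed, if $s_n>0$ is small, then $x_n(s)\notin S$ and (5) applies. If $s_n=0$, both sides vanish, because $E$ is locally Lipschitz and $p\ge2$.

Since $p\,s_n^{p-1}\le1$ for small $s$, the Łojasiewicz inequality for $F$ yields

$$|E(x(s))-E(c)|^\nu\le\|\nabla F(s)\|\le\|w(x(s))\|.\qquad\square$$

## IV. PROOF OF THE RESULTS

*Proof of Theorem 1.* By Lemma 1, $E(u(t))$ decreases to a limit $E^*\ge0$. Put $\delta(t)=E(u(t))-E^*$. By Lemma 2, the state stays in a closed ball $B$, so $0\le T'(u_n(t))\le\alpha$ for some constant $\alpha$. Then (6) gives

$$\|\dot a\|^2=\sum_nT'(u_n)^2\,\dot u_n^2\le-\alpha\dot\delta\qquad\text{a.e.}\tag{11}$$

If $\delta$ reaches $0$, it stays there, and $a$ is constant from then on. So assume that $\delta>0$ at all times.

Cover the compact set $\{c\in B:E(c)=E^*\}$ by finitely many of the open neighborhoods that Lemma 3 assigns to its points. Let $O$ be their union and $\nu$ the largest of their exponents. On the compact set $B\setminus O$, the function $|E-E^*|$ is bounded away from zero. Hence there is $t_0$ such that $u(t)\in O$ and $\delta(t)\le1$ for $t\ge t_0$. By (10) and (6),

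$$\delta^\nu\le\|w(u)\|=\|\dot a\|\qquad\text{for a.e. }t\ge t_0.$$

With (11), this gives $\|\dot a\|\le-\alpha\,\delta^{-\nu}\dot\delta$. Integrating,

$$\int_{t_0}^\infty\|\dot a\|\,dt\le\frac{\alpha}{1-\nu}\,\delta(t_0)^{1-\nu}<\infty.$$

Since $a$ is locally Lipschitz, it has finite length and converges. $\square$

*Proof of Theorem 2.* By Theorem 1,

$$\dot u+u=a+\Phi^T(y-\Phi a)\ \longrightarrow\ u^*:=a^*+\Phi^T(y-\Phi a^*).$$

Formula (7) gives $u(t)\to u^*$. By continuity $T(u^*)=a^*$, and so $v(u^*)=0$. $\square$

## V. EXAMPLES

The following activations satisfy the hypotheses of [3] with $\lambda>0$. Each violates an intermediate claim of that paper, so those steps had to be replaced rather than shortened. The existence of gaps was reported in [4], and we claim no priority for these observations. They are not used in the proofs above.

*1) A motionless output at a noncritical point.* Take the soft threshold, with $\|\Phi^Ty\|_\infty>\lambda$ and $u(0)=0$. For a short time $a=0$ and $\dot a=0$, although $0$ is not a critical point of $V$. Thus $\|\dot a\|$ does not in general dominate a positive multiple of the slope of $V$, as asserted in the proof of [3, Theorem 1]. Lemma 3 is unaffected, since $E$ is constant near this state.

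*2) A vanishing slope at the threshold.* Take $f(x)=(x-\lambda)^2/x$ for $x\ge\lambda$. Then $f'(x)=1-\lambda^2/x^2$ tends to $0$ as $x\downarrow\lambda$. The positive lower bound on $f'$ in [3, Eq. (16)] fails along any trajectory that crosses the threshold. Inequality (11) needs only $0\le T'\le\alpha$.

*3) Growth in the nullspace.* Take $f(x)=x-\lambda^3/x^2$ for $x\ge\lambda$, and $\Phi=(1\ \ 1)$. When $u_1>u_2>\lambda$,

$$\frac d{dt}(u_1-u_2)=\lambda^3\big(u_2^{-2}-u_1^{-2}\big)>0.$$

So the component of $u$ in $\ker\Phi$ can grow in norm, contrary to the proof of [3, Lemma 3]. Moreover, $G$ is bounded, so $E$ is bounded on the line $x_1=-x_2$. Coercivity is therefore not available as a substitute for Lemma 2.

## VI. SUMMARY

Under (H1)–(H3), which include all the activations of [3], the output of the LCA has finite length and the state converges to a fixed point. The identity between the output velocity and minus the state gradient of the energy removes the need for subgradient calculus, active sets and a positive lower bound on the slope of the activation. A power substitution lets the classical Łojasiewicz inequality replace its nonsmooth extension, and a finite cover replaces the trapping argument. Boundedness follows from a maximum of finitely many quadratic functions, even when the penalty is bounded.
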